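# A Short Proof of Complex Constrained Consensus

Claude

*Autonomous unpublished manuscript*

**Abstract—** In constrained consensus, each of $m>1$ agents averages the states of its neighbors and projects the result on a closed convex set. Liu, Nedić and Başar stated convergence theorems for two versions of this process. In the first, an agent projects on one component of its constraint set at a time, using every component at bounded intervals. In the second, agents steer their headings asynchronously toward projected way-points. This paper gives a short, self-contained proof of both theorems under the original assumptions: the constraint sets have a common point and the neighbor graphs are repeatedly jointly strongly connected. The proof rests on one observation. A projection is the midpoint of a point and its reflection, so it can at most halve an affine function that is nonnegative on a suitable ball.

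## I. INTRODUCTION

A consensus algorithm lets a group of agents agree on a common value by repeated local averaging [1]. In constrained consensus, that value must also lie in a closed convex set held by each agent. Nedić, Ozdaglar and Parrilo [2] proposed following each average by a projection, and proved convergence for doubly stochastic weights. Lin and Ren [3] treated unbalanced networks with delays.

Liu, Nedić and Başar [4] formulated two generalizations, one with complex constraints and one with asynchronous flocking. They stated a convergence theorem for each and deferred the detailed proofs to a longer version. Their analysis of the basic algorithm uses the ergodicity of products of stochastic matrices, an absolute probability sequence, and a uniform lower bound on that sequence. With these tools they show that the projection errors vanish. A further lemma, whose proof is omitted, turns vanishing errors into agreement. A related Lyapunov analysis gives convergence rates for the basic algorithm in [5].

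The simplest later proofs known to us follow two routes, both formulated for one fixed map per agent. Proskurnikov and Cao [6] prove a convergence theorem for recurrent averaging inequalities and apply it to the agents' distances from a feasible point. This shows that the projection errors vanish, and the passage to agreement is then taken from [3]. The method is developed further in [7]. Fullmer and Morse [8] show that long compositions of the network's update maps are paracontractions in a mixed norm. They then invoke a convergence theorem of Elsner, Koltracht and Neumann [9], which requires the weights to come from a finite set. Both routes cover more general maps than projections. Related fixed point results, including an asynchronous one, appear in [10], [11].

The contribution of this paper is a direct proof of the two theorems of [4]. It uses no matrix products, no analysis of perturbed consensus, and no convergence theorem for an auxiliary system. Agreement and feasibility both follow from a single inequality, (7) below. It says that the states over a time window are close to one point whenever the largest distance to a feasible point has nearly stopped decreasing.

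The ingredients are known. The reflection property of projections is classical [12]. Multiplying lower bounds along a chain of neighbors is standard in linear consensus [1]. The largest distance to a feasible point is used in [6], [8], and our last step, from a subsequence to the whole sequence, is the usual Fejér argument [8], [13]. What we have not seen elsewhere is the use of the reflection to carry an *affine* function along the chain. Such a function controls the positions of the agents, and not only their distances from a feasible point.

### A. Preliminaries

We write $[m]=\{1,\dots,m\}$, $x'$ for the transpose, and $\|\cdot\|$ for the Euclidean norm. All balls are closed. The projection on a nonempty closed convex set $D\subset\mathbb R^n$ is denoted by $P_D$. The only fact we quote is its standard characterization [12, Ch. 3], which gives
$$
(v-P_D[v])'(z-P_D[v])\le 0,\qquad v\in\mathbb R^n,\ z\in D. \tag{1}
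$$

All graphs are directed, have vertex set $[m]$, and have a self-arc at every vertex. The composition of graphs $\mathbb G_1,\dots,\mathbb G_l$ has an arc from $j$ to $i$ when one can walk from $j$ to $i$ along one arc of each graph, in order. An infinite sequence of graphs is *repeatedly jointly strongly connected* if, for some $l$, its composition over every *block* of indices $\{kl+1,\dots,(k+1)l\}$, $k\ge0$, is strongly connected. We use only the following consequence.

**(G)** For every nonempty proper subset $S$ of $[m]$ and every block, some graph in the block has an arc from $S$ to its complement.

Indeed, the composition has such an arc, and the corresponding walk must leave $S$ at some step.

### B. Organization

Section II recalls the basic problem. Sections III and IV state the two theorems. Section V contains the proofs and a corollary on convergence rates.

## II. BASIC CONSTRAINED CONSENSUS

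Each agent $i\in[m]$, $m>1$, has a state $x_i(t)\in\mathbb R^n$, $t=1,2,\dots$, and a closed convex set $C_i$. Let $C=\bigcap_i C_i$. The set $\mathcal N_i(t)$ of neighbors of agent $i$ at time $t$ always contains $i$. The neighbor graph $\mathbb N(t)$ has an arc from $j$ to $i$ when $j\in\mathcal N_i(t)$. Agent $i$ forms the average
$$
v_i(t)=\sum_{j\in\mathcal N_i(t)}a_{ij}(t)\,x_j(t),\qquad \sum_{j\in\mathcal N_i(t)}a_{ij}(t)=1,\quad a_{ij}(t)\ge\beta, \tag{2}
$$
where $\beta>0$ is a constant. Equal weights $a_{ij}(t)=1/|\mathcal N_i(t)|$ satisfy (2) with $\beta=1/m$.

**Proposition 1:** *Suppose that $C\neq\emptyset$ and that $\mathbb N(1),\mathbb N(2),\dots$ is repeatedly jointly strongly connected. If $x_i(t+1)=P_{C_i}[v_i(t)]$ for all $i$ and $t$, then all the states converge to the same point of $C$.*

This is Proposition 2 of [4], which contains Proposition 1 of that paper. It is the one-component case of Theorem 1 below.

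## III. CONSTRAINED CONSENSUS WITH COMPLEX CONSTRAINTS

Now let $C_i=\bigcap_{h=1}^{k_i}C_{ih}$, where the *components* $C_{ih}$ are closed and convex. At time $t$, agent $i$ selects an index $h_i(t)\in[k_i]$ and sets
$$
x_i(t+1)=P_{C_{ih_i(t)}}[v_i(t)]. \tag{3}
$$
The sequence $h_i(t)$ is *repetitively complete* if, for some period, each successive stretch of that length contains every element of $[k_i]$. Doubling the largest of these periods gives a number $T$ such that every agent uses all its components in any $T$ consecutive steps.

**Theorem 1:** *Suppose that $C\neq\emptyset$, that each sequence $h_i(t)$ is repetitively complete, and that $\mathbb N(1),\mathbb N(2),\dots$ is repeatedly jointly strongly connected. Then for every trajectory of (2)–(3) there is a point $x_{ss}\in C$ such that $x_i(t)\to x_{ss}$ for all $i\in[m]$.*

With equal weights, this is Theorem 1 of [4].

## IV. ASYNCHRONOUS CONSTRAINED FLOCKING

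The second model is the constrained form, introduced in [4], of the way-point model of [14]. Agent $i$ has a real heading $\theta_i(t)$ in continuous time, a closed interval $C_i\subset[0,2\pi)$, and event times $t_{i1}<t_{i2}<\cdots$ tending to infinity. At time $t_{ik}$ it computes the way-point
$$
w_i(t_{ik})=P_{C_i}\Big[\frac1{|\mathcal N_i(t_{ik})|}\sum_{j\in\mathcal N_i(t_{ik})}\theta_j(t_{ik})\Big], \tag{4}
$$
where again $i\in\mathcal N_i(t_{ik})$. It reaches this way-point at its next event time without leaving the segment in between:
$$
\begin{aligned}
&\theta_i(t)\text{ lies between }\theta_i(t_{ik})\text{ and }w_i(t_{ik})\text{ for }t_{ik}\le t\le t_{i(k+1)},\\
&\theta_i(t_{i(k+1)})=w_i(t_{ik}).
\end{aligned} \tag{5}
$$
In [4] the motion is also continuous and monotonic, and the gaps between an agent's event times are bounded above and below. These further conditions are not needed for convergence.

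Let $\tau_1<\tau_2<\cdots$ list the event times of all agents from $\tau_1=\max_i t_{i1}$ on. In the *extended neighbor graph* $\bar{\mathbb N}(q)$, the neighbor set of agent $i$ is $\mathcal N_i(\tau_q)$ if $\tau_q$ is an event time of $i$, and $\{i\}$ otherwise.

**Theorem 2:** *Suppose that $C=\bigcap_iC_i\neq\emptyset$ and that $\bar{\mathbb N}(1),\bar{\mathbb N}(2),\dots$ is repeatedly jointly strongly connected. Then for every trajectory of (4)–(5) there is a point $\theta_{ss}\in C$ such that $\theta_i(t)\to\theta_{ss}$ for all $i\in[m]$.*

This contains Theorem 2 of [4].

## V. ANALYSIS

### A. Two Lemmas

The first lemma describes a single update.

**Lemma 1:** *Let $B$ be a ball whose center lies in a closed convex set $D$. Let $v=\sum_j a_jx_j$ be a convex combination of points of $B$, and let $u=P_D[v]$. Then $u\in B$, and every affine function $f$ that is nonnegative on $B$ satisfies*
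$$
f(u)\ge \frac{a_j}{2}\,f(x_j)\qquad\text{for each } j.
$$

*Proof:* Let $z$ be the center of $B$, and let $u^*=2u-v$ be the reflection of $v$ in $u$. By (1),
$$
\|u^*-z\|^2=\|v-z\|^2+4(v-u)'(z-u)\le\|v-z\|^2 .
$$
Since $v\in B$, it follows that $u^*\in B$. Therefore
$$
u=\tfrac12u^*+\sum_j\tfrac{a_j}{2}\,x_j
$$
is a convex combination of points of $B$. Apply $f$ and discard all terms but one. ∎

The second lemma is the familiar fact that information reaches every agent in bounded time. We regard states as labeled by agent and time, and say that $x_j(t)$ *feeds* $x_i(t+1)$ if $j\in\mathcal N_i(t)$. A *chain* is a sequence of states, each of which feeds the next.

**Lemma 2:** *Suppose that the neighbor graphs satisfy (G) with block length $l$. If $t'\ge t+ml$, then for all $i$ and $j$ there is a chain from $x_j(t)$ to $x_i(t')$.*

*Proof:* Consider the set of agents whose current state is reached by a chain from $x_j(t)$. It starts as $\{j\}$, and it never shrinks because of the self-arcs. By (G), it gains an agent during each block until it equals $[m]$. The times $t,\dots,t+ml-1$ include $m-1$ whole blocks. ∎

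### B. Proof of Theorem 1

Set $\alpha=\beta/2$ and $N=T+ml$.

*Step 1.* For $z\in C$, let $r_z(t)=\max_i\|x_i(t)-z\|$. Every component contains $z$, so Lemma 1 shows that $r_z(t)$ is nonincreasing. In particular, it converges and the states are bounded.

*Step 2.* Fix $z\in C$ and a time $s$. The ball $B$ with center $z$ and radius $r_z(s)$ contains all states from time $s$ on. Let $y_s$ be a state at time $s+N$ that is farthest from $z$, and define the affine function
$$
f(x)=r_z(s)^2-(y_s-z)'(x-z).
$$
For $x\in B$,
$$
\|x-y_s\|^2=\|x-z\|^2+\|y_s-z\|^2-2(y_s-z)'(x-z)\le 2f(x). \tag{6}
$$
In particular, $f$ is nonnegative on $B$.

Let $j\in[m]$ and $s\le t\le s+T$. By Lemma 2, a chain of at most $N$ links leads from $x_j(t)$ to $y_s$. By Lemma 1, the value of $f$ after each link is at least $\alpha$ times its value before. Hence $f(y_s)\ge\alpha^Nf(x_j(t))$, and (6) gives
$$
\|x_j(t)-y_s\|^2\le 2\alpha^{-N}f(y_s)=2\alpha^{-N}\big(r_z(s)^2-r_z(s+N)^2\big). \tag{7}
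$$
By Step 1, the right side tends to zero as $s\to\infty$.

*Step 3.* Choose a sequence of times $s\to\infty$ along which $y_s$ converges to a point $p$. By (7), the states at times $s,\dots,s+T$ all tend to $p$ along this sequence. Each component contains one of these states, because it is used in one of the steps $s,\dots,s+T-1$. The components are closed, so $p\in C$. Step 1 now applies with $z=p$. The sequence $r_p(s)$ is nonincreasing and has a subsequence tending to zero, so it tends to zero. Take $x_{ss}=p$. ∎

### C. Proof of Theorem 2

We show that the way-points obey a recursion like (3) with bounded delays, and then take the same three steps.

*The recursion.* For $q\ge2$, let the *state* $x_i(q)\in C_i$ be the last way-point that agent $i$ computes strictly before $\tau_q$. If $\tau_q$ is an event time of $i$, then $\theta_i(\tau_q)=x_i(q)$ and $x_i(q+1)=w_i(\tau_q)$. Otherwise $x_i(q+1)=x_i(q)=P_{C_i}[x_i(q)]$.

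Set $d=2l$, so that any $d$ consecutive indices contain a block. From here on, take $q,s\ge d+2$. By (G) with $S=[m]\setminus\{j\}$, agent $j$ has an event in every block. Its last event time before $\tau_q$ is therefore some $\tau_e$ with $q-d\le e<q$. By (5),
$$
\theta_j(t)\text{ lies between }x_j(e)\text{ and }x_j(q)\quad\text{for }\tau_{q-1}\le t\le\tau_q. \tag{8}
$$
Thus $\theta_j(\tau_q)$ is a convex combination of these two states, and one of them has weight at least $1/2$. Substituting in (4), we can write every update as
$$
x_i(q+1)=P_{C_i}[v_i(q)],
$$
where $v_i(q)$ is a convex combination of states with indices in $[q-d,q]$. This combination gives weight at least $1/(2m)$ to $x_i(q)$, and to at least one state of each neighbor of $i$ in $\bar{\mathbb N}(q)$. We now say that a state *feeds* $x_i(q+1)$ if its weight in $v_i(q)$ is at least $1/(2m)$.

*Chains.* Fix a state $x_j(e)$ with $e\ge d+2$. For $q\ge e$, let $S(q)$ be the set of agents $i$ such that a chain leads from $x_j(e)$ to $x_i(q)$. Then $j\in S(q)\subset S(q+1)$.

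Suppose that $S(q)\ne[m]$. By (G), at some index $q'\in[q+d,\,q+2d-1]$ an agent $i\notin S(q)$ has a neighbor $k\in S(q)$. All of $x_k(q'-d),\dots,x_k(q')$ are reached by chains, and one of them feeds $x_i(q'+1)$. So $S(q+2d)$ is strictly larger than $S(q)$. Hence $S(q)=[m]$ for all $q\ge e+2md$.

*The three steps.* Set $\alpha=1/(4m)$ and $N=(2m+2)d$. For $z\in C$, let
$$
r_z(q)=\max\{|x_i(e)-z| : i\in[m],\ q-d\le e\le q\}.
$$
By Lemma 1, $r_z(q)$ is nonincreasing.

Fix $z$ and $s$. Let $y_s$ be a state attaining the maximum in $r_z(s+N)$, and define $B$ and $f$ as in Step 2. The ball $B$ contains all states from index $s-d$ on, so Lemma 1 applies to every update from index $s$ on. The index of $y_s$ lies between $s+d+2md$ and $s+N$. Thus every $x_j(e)$ with $s\le e\le s+d$ is joined to $y_s$ by a chain of at most $N$ links. By Lemma 1 and (6), inequality (7) holds for all these states.

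Let $y_s\to p$ along a subsequence. Since $x_i(s)\in C_i$ for every $i$, (7) gives $p\in C$. It also gives $r_p(s+d)\to0$ along the subsequence. By monotonicity, $r_p(q)\to0$. Finally, (8) shows that $\theta_i(t)\to p$ for every $i$. ∎

### D. Convergence Rates

Rates for the two algorithms were left as future work in [4]. They follow from (7) under the usual linear regularity condition, which holds for polyhedral components [13]. For the basic algorithm, compare [5].

**Corollary 1:** *In Theorem 1, suppose also that for some $\kappa\ge1$,*
$$
\operatorname{dist}(x,C)\le\kappa\max_{i,h}\operatorname{dist}(x,C_{ih}) \tag{9}
$$
*holds on a ball that is centered in $C$ and contains the initial states. Then the convergence is exponentially fast. In Theorem 2, the convergence is exponentially fast if the gaps between event times are bounded above.*

*Proof:* For intervals with a common point, (9) holds everywhere with $\kappa=1$, taking the $C_i$ as the components. So in both settings (9) holds at every state.

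Let $\rho(s)=\min_{z\in C}r_z(s)$, which is nonincreasing. Apply (7) with a point $z$ attaining $\rho(s)$. The right side of (7) is then at most
$$
\delta^2:=2\alpha^{-N}\big(\rho(s)^2-\rho(s+N)^2\big).
$$
So $y_s$ is within $\delta$ of every component, and hence within $\kappa\delta$ of a point of $C$. All the states covered by (7) are within $(1+\kappa)\delta$ of that point, which gives $\rho(s+N)\le(1+\kappa)\delta$. With $K=2(1+\kappa)^2\alpha^{-N}$, this rearranges to
$$
\rho(s+N)^2\le\frac{K}{K+1}\,\rho(s)^2 .
$$
The ball with center $z$ and radius $\rho(s)$ contains all later states, and so contains their limit. Each of these states is therefore within $2\rho(s)$ of the limit. For the headings, use (8) and the fact that bounded gaps make $\tau_q$ grow at most linearly in $q$. ∎

## VI. CONCLUDING REMARKS

Both theorems of [4] have been derived from one property of a projected average: it can be written as a convex combination of points of an invariant ball in which each averaged point keeps half its weight. The argument relies on the reflection of a projection, and we make no claim for the general paracontractions of [7], [8]. The constants in Corollary 1 have not been optimized.
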